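# The price of emulation in transmit power for linear multi-link wireless networked control systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transmit powers for wireless networked control systems are often designed by emulation: the controller must stabilise the plant without the network, and the network is then made fast enough. We ask how much average power this requirement costs when the controller is chosen as well as possible. We consider mean-square stabilisation, by strictly proper linear time-invariant controllers, of an unstable linear plant with no eigenvalue on the imaginary axis. The sensors transmit over lossy links at Poisson instants, and received values are held. For fixed per-packet powers, we show that if some controller works at rate $\lambda$, then an emulated controller works at every rate above a threshold of order $\lambda^{3/2}$. The constant depends only on the network and on the unstable poles. The exponent $3/2$ is optimal. For a single-link family with one unstable pole and one nearby zero, we find the least rates with and without emulation exactly, and their ratio is unbounded. For right-invertible minimum-phase plants, emulation costs nothing, whatever the grouping of links into nodes. For these plants we also obtain the least average power in closed form, under a standard outage model with a large enough peak power.

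## 1 Introduction

In a wireless networked control system (WNCS), each packet costs energy, and a weaker packet is more likely to be lost. The power needed for stability therefore depends on both the network and the controller. A common way to separate the two is *emulation* [2,3]. One takes a controller that stabilises the plant over a perfect connection, and proves that stability persists when packets are delivered often enough. Poisson transmission instants and random losses were treated in this way in [4], and transmit power policies for a single link were studied in [6].

Maass, Nešić, Postoyan, Varma and Lasaulce [1] extended the approach to nodes made of several interfering links, each with its own success probability. They minimise the transmit powers subject to a sufficient stability condition. The controller is part of the data of their problem, as it is in the exact stability tests of [5]. It is thus not known whether a large power requirement is caused by the analysis, by the particular controller, or by emulation itself.

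Another line of work optimises the controller for one given channel, which we call *co-design*. Limits in terms of unstable poles and non-minimum-phase zeros are known for fading channels [7], for channels with a signal-to-noise ratio constraint [8], and for parallel channels [9,10]. For Poisson sampling with state feedback, [11] gives a necessary and sufficient convex condition. These works do not require the controller to stabilise the network-free loop, or to keep working when the channel improves. To the best of our knowledge, the cost of these two requirements has not been determined.

We study this cost for the linear model of [1], with the network between the sensors and the controller. We compare the least transmission rate $\lambda_{\rm co}$ for co-design, the least rate $\lambda_{\rm em}$ for an emulated controller, and the least rate $\lambda_{\rm all}$ for an emulated controller that also works at all higher rates. Average power is proportional to the rate. Our contributions are as follows.

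- For every plant without imaginary-axis eigenvalues and any number of links, $\lambda_{\rm all}=O(\lambda_{\rm co}^{3/2})$. The constant is explicit and does not depend on the zeros, the stable poles or the number of stable modes (Theorem 1).
- The exponent is optimal. For a single-link plant with a pole at $1$ and a zero at $1+\delta$, the three rates grow like $\delta^{-2/3}$, $1/(\delta\ln(1/\delta))$ and $1/\delta$ as $\delta\to0$. We find the three leading constants, and exact equations for the first two rates (Theorem 2).
- For right-invertible minimum-phase plants, the three rates coincide for every grouping of the links (Theorem 3). This gives a formula for the least average power when the rate, the nodes, the access probabilities, the powers and the controller are all free (Corollary 1).

The mechanism is the following. Co-design is an $\mathcal H_2$ interpolation problem, as in [7,8,10]. We show that emulation adds the requirement that the interpolant has no zeros in the right half-plane. Zero-free interpolation is familiar from strong and simultaneous stabilisation [12,13] and from function theory [15], and we borrow its use of logarithms and singular inner factors. Our lower bound on $\lambda_{\rm all}$ uses the conformal mapping idea from the gain margin problem [14].

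*Notation:* $\overline{\mathbb C}_+$ is the closed right half-plane. A real rational matrix is *stable*, or belongs to $\mathcal{RH}_\infty$, if it is proper and has no pole in $\overline{\mathbb C}_+$. We write $\langle H\rangle:=\frac1{2\pi}\int_{\mathbb R}H(j\omega)\,d\omega$ and $\|H\|_2^2:=\operatorname{tr}\langle HH^*\rangle$. The induced 2-norm is $|\cdot|$, and $\|H\|_\infty:=\sup_\omega|H(j\omega)|$. The entrywise product is $\circ$, and $\preceq$, $\prec$ refer to the semidefinite order. If $H$ is stable and $sH(s)$ tends to a symmetric matrix $H_1$ as $s\to\infty$, then
$$\langle H+H^*\rangle=H_1.\tag{1}$$

## 2 Setup description

### 2.1 Plant and controller

The plant and the controller are
$$\dot x_{\rm p}=A_{\rm p}x_{\rm p}+B_{\rm p}u,\quad y=C_{\rm p}x_{\rm p}\in\mathbb R^\ell,\qquad \dot x_{\rm c}=A_{\rm c}x_{\rm c}+B_{\rm c}\hat y,\quad u=C_{\rm c}x_{\rm c},$$
where $\hat y$ contains the most recently received outputs. Their transfer matrices are $P$ and $K$. Throughout the paper, a *controller* is a system of this form, of any finite order.

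**Standing Assumption 1.** The plant is stabilisable and detectable. The matrix $A_{\rm p}$ is not Hurwitz and has no eigenvalue on the imaginary axis. □

Let $\alpha_1,\dots,\alpha_m$ be the unstable eigenvalues, repeated according to multiplicity, and let
$$b_{\rm u}(s):=\prod_{k=1}^m\frac{s-\alpha_k}{s+\bar\alpha_k}.$$
Then $b_{\rm u}P$ is stable. We write $P=C_{\rm u}(sI-A_{\rm u})^{-1}B_{\rm u}+P_{\rm s}$, where $P_{\rm s}$ is stable, $-A_{\rm u}$ is Hurwitz and $(A_{\rm u},B_{\rm u},C_{\rm u})$ is minimal.

**Definition 1.** A controller is *emulated* if the closed loop with $\hat y=y$ is exponentially stable. □

The sensitivity of a controller is $S:=(I-PK)^{-1}$. By the usual description of internal stability [17], $S$ is the sensitivity of an emulated controller if and only if
$$S=I+PU\ \text{ for a strictly proper }U\text{ such that } U,\ PU,\ UP,\ SP\text{ are stable.}\tag{2}$$
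The controller is then a minimal realisation of $US^{-1}$.

### 2.2 Wireless network

Output $y_i$ is sent over Link $i$. The links are partitioned into $N$ nodes.

**Standing Assumption 2.** Transmission instants form a Poisson process of rate $\lambda$. At each instant, Node $n$ is selected with probability $\pi_n>0$, and each Link $i$ of that node delivers its packet with probability $f_i\in(0,1)$. All these choices are independent. A delivery sets $\hat y_i$ to $y_i$, and $\hat y_i$ is constant between deliveries. □

This is the stochastic protocol of [1] when $\pi_n=1/N$. The probabilities $f_i$ are determined by the transmit powers $p_i$, in a way that matters only in Section 5. With $n(i)$ the node of Link $i$, and with unit packet duration, the average transmit power is
$$\mathcal P:=\lambda\sum_{i=1}^\ell\pi_{n(i)}p_i.$$

Let $\theta\in\{0,1\}^\ell$ indicate the links that deliver at a given instant. Define $\Theta:=\operatorname{diag}\{\theta\}$ and
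$$M:=\lambda\mathbb E\{\Theta\}=\operatorname{diag}\{\mu_1,\dots,\mu_\ell\},\qquad \Sigma:=\lambda\mathbb E\{\theta\theta^\top\}.$$
Thus $\mu_i=\lambda\pi_{n(i)}f_i$ is the delivery rate of Link $i$, and $\Sigma\circ I=M$. Put $f_{\max}:=\max_if_i$. Conditioning on the selected node gives $\Sigma\succeq(1-f_{\max})M$. By the Schur product theorem,
$$\Sigma\circ Y\succeq(1-f_{\max})\,M\circ Y\quad\text{for all }Y\succeq0.\tag{3}$$

### 2.3 Three critical rates

Let $\xi:=(x_{\rm p},x_{\rm c},\hat y)$. The WNCS is *mean-square stable* (MSS) if $\mathbb E\{|\xi(t)|^2\}\le c_1\exp(-c_2t)|\xi(0)|^2$ for some $c_1,c_2>0$ and all $\xi(0)$ and $t\ge0$. This implies the exponential stability in expectation used in [1].

**Definition 2.** Fix the nodes and the probabilities $\pi_n$ and $f_i$. We define $\lambda_{\rm co}$, $\lambda_{\rm em}$ and $\lambda_{\rm all}$ as the infima of the rates $\lambda$ for which, respectively,

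1. some controller makes the WNCS MSS at rate $\lambda$;
2. some emulated controller makes it MSS at rate $\lambda$;
3. some emulated controller makes it MSS at every rate $\lambda'\ge\lambda$. □

Clearly $\lambda_{\rm co}\le\lambda_{\rm em}\le\lambda_{\rm all}$. In all three cases the controller may be chosen with knowledge of the network. Hence $\lambda_{\rm all}$ is the best threshold that any emulation design, followed by any analysis, can guarantee.

## 3 Stochastic hybrid model and stability tests

The network-induced error is $e:=\hat y-y=H\xi$, where $H:=[-C_{\rm p}\ \ 0\ \ I]$. With $E:=[0\ \ 0\ \ I]^\top$, the jumps are $\xi^+=\xi-E\Theta H\xi$. It follows that $\frac{d}{dt}\mathbb E\{\xi\}=\bar A\,\mathbb E\{\xi\}$, and that $X:=\mathbb E\{\xi\xi^\top\}$ satisfies
$$\dot X=\bar AX+X\bar A^\top+E\big(\Sigma\circ(HXH^\top)\big)E^\top,\qquad \bar A:=\begin{bmatrix}A_{\rm p}&B_{\rm p}C_{\rm c}&0\\0&A_{\rm c}&B_{\rm c}\\MC_{\rm p}&0&-M\end{bmatrix}.\tag{4}$$
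Observe that $\bar A$ is the network-free closed-loop matrix for the filtered controller $K_1:=K(sI+M)^{-1}M$. Let $S_1$ be the sensitivity of $K_1$, and put $G:=H(sI-\bar A)^{-1}E$.

To compute $G$, consider the equations $s\hat y=-Me+v$ and $y=PK\hat y$ with input $v$. They give $\hat y=Se$, and also $y+M^{-1}v=S_1M^{-1}v$. Hence
$$G=(M+sS)^{-1},\qquad GM=I-s(sI+M)^{-1}S_1.\tag{5}$$

**Lemma 1.** *The WNCS is MSS if and only if $\bar A$ is Hurwitz and the map $\mathcal T(Y):=\langle G(\Sigma\circ Y)G^*\rangle$ has spectral radius less than one. The second condition holds if and only if $\mathcal T(Y)\prec Y$ for some $Y\succ0$. For an emulated controller, $\bar A$ is Hurwitz if and only if $M+sS(s)$ is invertible on $\overline{\mathbb C}_+$.*

**PROOF:** Write (4) as $\dot X=\mathcal L(X)+\Pi(X)$, where $\mathcal L$ is the Lyapunov operator of $\bar A$ and $\Pi$ preserves semidefiniteness. By Schneider's theorem [16], $\mathcal L+\Pi$ is Hurwitz if and only if $\bar A$ is Hurwitz and $-\mathcal L^{-1}\Pi$ has spectral radius less than one. By Parseval's identity, $-\mathcal L^{-1}\Pi$ and $\mathcal T$ are compositions of the same two linear maps in opposite orders. They therefore have the same spectral radius. The second claim is the standard criterion for maps that preserve semidefiniteness [16].

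Finally, let $A_{\rm cl}$ be the network-free closed-loop matrix for $K$. Schur complements and the identity $(M+sS)(I-PK)=sI+M-MPK$ give $\det(sI-\bar A)=\det(sI-A_{\rm cl})\det(M+sS)$. ■

The next lemma is a small-gain condition on the network-free gain from $e$ to $\dot y$, in the spirit of [1,4].

**Lemma 2.** *For an emulated controller, let $F:=s(I-S)$. If $\min_i\mu_i>2\|F\|_\infty$, then the WNCS is MSS.*

**PROOF:** The Hermitian part of $M+sS=M+sI-F$ is positive definite on $\overline{\mathbb C}_+$, so $\bar A$ is Hurwitz. On the imaginary axis,
$$G+G^*=G(2M-F-F^*)G^*\succeq c\,GMG^*$$
for some constant $c>1$. Since $sG\to I$, (1) gives $\mathcal T(I)=\langle GMG^*\rangle\preceq I/c$. ■

In particular, the three critical rates are finite.

## 4 The price of emulation

### 4.1 A bound for all plants

Define
$$\varrho:=\max_k|\alpha_k|,\qquad \beta:=\sum_k\frac1{\operatorname{Re}\alpha_k},\qquad \underline f:=\min_i\pi_{n(i)}f_i.$$

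**Theorem 1.** *Under Standing Assumptions 1 and 2,*
$$\lambda_{\rm all}\le\frac{4}{\underline f}\,(\lambda_{\rm co}+2\varrho)\sqrt{\frac{2\ell\beta\,\lambda_{\rm co}}{1-f_{\max}}}.\tag{6}$$

**PROOF:** See Appendix A. ■

The plant need not be square, and its zeros are unrestricted. For a fixed network and fixed unstable poles, the zeros can make $\lambda_{\rm co}$ arbitrarily large, but $\lambda_{\rm all}$ never grows faster than $\lambda_{\rm co}^{3/2}$. The proof turns a co-designed controller into an emulated one that satisfies Lemma 2 after a rescaling of the outputs. Small-gain analysis is thus enough to reach this bound.

### 4.2 Optimality of the exponent

For a single link, only the delivery rate $\mu=f_1\lambda$ matters. We write $\mu_{\rm co}$, $\mu_{\rm em}$ and $\mu_{\rm all}$ for the three critical rates multiplied by $f_1$.

**Theorem 2.** *Let $\ell=1$ and $P(s)=(s-z)/(s^2-1)$, where $z=1+\delta$ and $0<\delta<\sqrt2-1$. Then the following holds.*

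*(i) $\mu_{\rm co}$ is the unique solution in $(0,2z/\delta)$ of*
$$J_{\rm co}(\mu):=2+2z\Big(\frac{2z/\delta-\mu}{\mu+z}\Big)^2=\mu.$$

*(ii) $\mu_{\rm em}$ is the unique positive solution of*
$$J_{\rm em}(\mu):=\frac{2(1+z)}{z}\Big(\frac1z+\frac1\mu\Big)^{2/\delta}=\mu.$$

*(iii) $\mu_{\rm all}\ge z/(z^2-1)$.*

*Moreover, as $\delta\to0$,*
$$\mu_{\rm co}\sim\frac{2}{\delta^{2/3}},\qquad \mu_{\rm em}\sim\frac{2}{\delta\ln(1/\delta)},\qquad \mu_{\rm all}\sim\frac1{2\delta}.\tag{7}$$

**PROOF:** See Appendix B. ■

The unstable pole does not depend on $\delta$, and (7) gives
$$\mu_{\rm all}\sim\frac{\mu_{\rm co}^{3/2}}{4\sqrt2},\qquad \mu_{\rm em}\sim\frac{\sqrt2}{3}\,\frac{\mu_{\rm co}^{3/2}}{\ln\mu_{\rm co}}.$$
The exponent in Theorem 1 therefore cannot be lowered, even if $\lambda_{\rm all}$ is replaced by $\lambda_{\rm em}$. Item (i) is a standard $\mathcal H_2$ computation of the kind made in [8]. The effect of emulation is contained in (ii), (iii) and (7).

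**Remark 1.** The proof of (iii) uses only the stability of $\mathbb E\{\xi\}$. The same lower bound thus holds for exponential stability in expectation, while co-design achieves that property at delivery rates of order $\delta^{-2/3}$. The unbounded gap between $\lambda_{\rm all}$ and $\lambda_{\rm co}$ is not caused by our use of second moments. □

### 4.3 Minimum-phase plants

We call the plant *minimum phase* if $P$ has a rational, possibly improper, right inverse with no pole in $\overline{\mathbb C}_+$. This includes every square invertible plant without zeros in $\overline{\mathbb C}_+$.

For $Y\succ0$, let $R(Y):=M^{-1}(\Sigma\circ Y)M^{-1}$, which is positive definite by (3). Let $W(Y)\succ0$ be the solution of
$$A_{\rm u}^\top W+WA_{\rm u}=C_{\rm u}^\top R(Y)^{-1}C_{\rm u}.\tag{8}$$

**Theorem 3.** *Fix $\lambda>0$ and consider the following statements.*

*(i) Some controller makes the WNCS MSS at rate $\lambda$.*

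*(ii) There exists $Y\succ0$ such that $C_{\rm u}W(Y)^{-1}C_{\rm u}^\top\prec Y$.*

*(iii) Some emulated controller makes the WNCS MSS at every rate $\lambda'\ge\lambda$.*

*Then (iii)$\Rightarrow$(i)$\Rightarrow$(ii). If the plant is minimum phase, the three statements are equivalent, and so $\lambda_{\rm co}=\lambda_{\rm em}=\lambda_{\rm all}$.*

**PROOF:** See Appendix C. ■

Condition (ii) is a Riccati-type test, as is usual in co-design. The main content of the theorem is that one emulated controller then serves the whole half-line of rates, even though deliveries within a node are correlated.

## 5 Power control policies

We now use the interference model of [1]. The powers satisfy $p_i\in(0,P_{\max}]$, and
$$f_i=\exp(-a/\mathrm{SINR}_i),\qquad \mathrm{SINR}_i=\frac{g_{ii}p_i}{\sigma_i^2+\sum_{j\ne i,\ n(j)=n(i)}g_{ji}p_j},$$
where $a$, the gains $g_{ji}$ and the noise variances $\sigma_i^2$ are positive.

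The energy per delivered packet is $p_i/f_i$. Dropping the interference and minimising over $p_i$ gives the familiar energy-efficiency bound (cf. [18])
$$p_i/f_i\ge c_i:=\exp(1)\,a\sigma_i^2/g_{ii}.\tag{9}$$
Equality holds when Link $i$ is alone in its node and $p_i=a\sigma_i^2/g_{ii}$. We assume that $P_{\max}$ is at least this value for every $i$. For a single link, the three least average powers are then $c_1\mu_{\rm co}$, $c_1\mu_{\rm em}$ and $c_1\mu_{\rm all}$. Theorem 2 thus remains a statement about power when $p_1$ is optimised too.

For several links, number them so that $c_1\le\dots\le c_\ell$. Let $h_k$ be the sum, with multiplicity, of the eigenvalues of the part of $A_{\rm u}$ that is observable from $y_1,\dots,y_k$. Set $h_0:=0$.

**Corollary 1.** *Suppose that the plant is minimum phase and that $P_{\max}\ge\max_ia\sigma_i^2/g_{ii}$. The infimum of $\mathcal P$ over all rates, partitions into nodes, access probabilities, powers and controllers that make the WNCS MSS is*
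$$\mathcal P^*=2\sum_{k=1}^\ell c_k(h_k-h_{k-1}).\tag{10}$$
*The infimum is the same if the controller must be emulated and must work at all higher rates. It is approached with one link per node.*

**PROOF:** See Appendix D. ■

Each unstable mode is thus paid for at the price of the cheapest link that observes it.

## 6 Numerical examples

Theorem 2 gives the following rounded values.

| $\delta$ | $\mu_{\rm co}$ | $\mu_{\rm em}$ | lower bound on $\mu_{\rm all}$ |
|---|---|---|---|
| $10^{-2}$ | $37.9$ | $45.2$ | $50.2$ |
| $10^{-4}$ | $900$ | $2.38\times10^3$ | $5.00\times10^3$ |
| $10^{-6}$ | $1.99\times10^4$ | $1.59\times10^5$ | $5.00\times10^5$ |

Consider next the batch reactor [19] with the two sensor links of [1, Section 8.2], where $a=\sigma_1^2=\sigma_2^2=1$, $g_{11}=0.2$, $g_{22}=0.063$ and $P_{\max}=70$. The plant is square, with zeros near $-5.04$ and $-1.19$. Its unstable eigenvalues, approximately $1.991$ and $0.064$, are both observable from $y_1$. Corollary 1 gives $\mathcal P^*\approx55.8$.

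The design in [1] uses powers $(9.9,17.6)$ at rate $200$, so that $\mathcal P=5500$. None of this gap is due to emulation as such. It comes from the chosen controller, the network configuration and the sufficient stability condition. We stress that $\mathcal P^*$ is a limit for stability alone, with no constraint on controller order or performance.

## 7 Conclusions

For linear plants and controllers with networked sensors, we have bounded the power lost by requiring an emulated controller. Nothing is lost for minimum-phase plants. In general, the required rate is at most of the order of the $3/2$ power of the co-design rate, and this order is attained. We have not treated eigenvalues on the imaginary axis, networks on both sides of the controller, or non-linear and time-varying controllers. It also remains open whether the logarithmic advantage of $\lambda_{\rm em}$ in Theorem 2 holds for all plants.

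## Appendix A. Proof of Theorem 1

Suppose that a controller makes the WNCS MSS at rate $\lambda$, and take $Y$ from Lemma 1. A positive diagonal rescaling of the outputs commutes with $\Theta$. It changes neither the critical rates nor the $\alpha_k$, so we may assume that $Y$ has unit diagonal. Taking traces in $\mathcal T(Y)\prec Y$ and using (3) gives $\|GM^{1/2}\|_2^2<\ell/(1-f_{\max})$.

*Step 1: an $\mathcal H_2$ bound.* Since $\bar A$ is Hurwitz, $K_1$ is emulated. Write $S_1=I+PU_1$ as in (2), and let $F_1:=s(I-S_1)\in\mathcal{RH}_\infty$. By (5),
$$F_1=(sI+M)\big[G-(sI+M)^{-1}\big]M.$$
We have $\|(sI+M)^{-1}M^{1/2}\|_2^2=\ell/2$. Also, $\mu_i\le\lambda$ implies $|j\omega+\mu_i|\le|j\omega+\lambda|$. Therefore
$$\Big\|\frac{F_1}{s+\lambda}\Big\|_2<d:=2\sqrt{\frac{\ell\lambda}{1-f_{\max}}}.$$

For $\varepsilon>0$, spectral factorisation [17] gives $\Psi$ with $\Psi,\Psi^{-1}\in\mathcal{RH}_\infty$ and $\Psi^*\Psi=F_1^*F_1+\varepsilon I$ on the imaginary axis. Then $\|F_1\Psi^{-1}\|_\infty\le1$. For small $\varepsilon$, we also have $\|\Psi/(s+\lambda)\|_2<d$.

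*Step 2: from $\mathcal H_2$ to $\mathcal H_\infty$.* Let $\mathcal K$ be the orthogonal complement of $b_{\rm u}\mathcal H_2$ in the scalar Hardy space $\mathcal H_2$. It has the orthonormal basis
$$\frac{\sqrt{2\operatorname{Re}\alpha_k}}{s+\bar\alpha_k}\prod_{i<k}\frac{s-\alpha_i}{s+\bar\alpha_i},\qquad k=1,\dots,m.$$
Project each entry of $\Psi/(s+\lambda)$ onto $\mathcal K$, and write the result as $\Psi_1/(s+\lambda)$. Then $\Psi_1\in\mathcal{RH}_\infty$ and $\Psi_1-\Psi\in b_{\rm u}\mathcal{RH}_\infty$.

The triangle inequality gives
$$\frac{|j\omega+\lambda|}{|j\omega+\bar\alpha_k|}\le1+\frac{\lambda+|\alpha_k|}{\operatorname{Re}\alpha_k}\le\frac{\lambda+2\varrho}{\operatorname{Re}\alpha_k}.$$
Applying the Cauchy–Schwarz inequality in the above basis, we obtain
$$|\Psi_1(j\omega)|^2\le d^2\sum_k\frac{2\operatorname{Re}\alpha_k\,|j\omega+\lambda|^2}{|j\omega+\bar\alpha_k|^2}\le2\beta d^2(\lambda+2\varrho)^2.$$

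*Step 3: the new controller.* Let $\Omega:=\Psi^{-1}\Psi_1$ and $U:=U_1\Omega$. Since $\Omega-I\in b_{\rm u}\mathcal{RH}_\infty$, the matrix $(\Omega-I)P$ is stable. The matrices $U$ and $PU$ are stable, and so are
$$UP=U_1P+U_1(\Omega-I)P,\qquad (I+PU)P=S_1P+PU_1(\Omega-I)P.$$
By (2), $S:=I+PU$ is the sensitivity of an emulated controller. It satisfies $s(I-S)=F_1\Psi^{-1}\Psi_1$, whose $\mathcal H_\infty$ norm is at most $d(\lambda+2\varrho)\sqrt{2\beta}$.

By Lemma 2, the WNCS is MSS at every rate $\lambda'$ with $\lambda'\underline f>2d(\lambda+2\varrho)\sqrt{2\beta}$. Taking the infimum over $\lambda$ proves (6). ■

## Appendix B. Proof of Theorem 2

We begin with a lemma that is also used in Appendix C. For an emulated controller, $Z=sS$ vanishes at $s=0$ and is very close to $sI$ at high frequency. The lemma shows that these two constraints can be imposed at the end of a construction, without losing stability at any rate.

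Fix $M$ and $\Sigma$. Consider $Z=sL+Z_0$, where $L$ is a real invertible matrix, called the *slope*, and $Z_0\in\mathcal{RH}_\infty$. We say that $Z$ *passes at* $\kappa\ge1$ if $G_\kappa:=(\kappa M+Z)^{-1}$ is stable and
$$\mathcal T_\kappa(Y):=\kappa\langle G_\kappa(\Sigma\circ Y)G_\kappa^*\rangle$$
has spectral radius less than one. By Lemma 1, an emulated controller is MSS at rate $\kappa\lambda$ if and only if $sS$ passes at $\kappa$.

For $Z=sL$, a change of frequency scale shows that $\mathcal T_\kappa$ does not depend on $\kappa$. We call $L$ *good* if $sL$ passes. For $\ell=1$ and $L>0$ we have $\mathcal T_\kappa=1/(2L)$, so every $L\ge1$ is good.

**Lemma 3.** *Let $\mathbb K$ be $\{1\}$ or $[1,\infty)$, and suppose the following holds.*

*(a) $Z$ passes at every $\kappa\in\mathbb K$.*

*(b) Every eigenvalue of $M^{-1}Z(0)$ has real part greater than $-1$.*

*(c) The slope of $Z$ is joined to $I$ by a continuous path of good matrices.*

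*Let $b$ be a real finite Blaschke product for the right half-plane with $b(\infty)=1$, and let $r\ge1$ be an integer. Then there exists $S\in\mathcal{RH}_\infty$ such that $S-I=O(s^{-r})$ at infinity, $(sS-Z)/b$ has no pole in $\overline{\mathbb C}_+$, and $sS$ passes at every $\kappa\in\mathbb K$.*

**PROOF:** Let $\mathcal C$ be the compact path in (c). For $L\in\mathcal C$, put $G^0_\kappa:=(\kappa M+sL)^{-1}$. By scaling and compactness, there is a constant $C$, independent of $L$ and $\kappa$, such that
$$\|G^0_\kappa\|_\infty\le C/\kappa,\qquad\|sG^0_\kappa\|_\infty\le C,\qquad\|G^0_\kappa\|_2\le C/\sqrt\kappa.$$
In particular, $|L^{-1}|\le C$. For stable $\Delta$ and $Z_0$,
$$\big(\kappa M+s(L+\Delta)+Z_0\big)^{-1}=G^0_\kappa\big(I+(s\Delta+Z_0)G^0_\kappa\big)^{-1}.$$
The Neumann series and the continuity of the spectral radius give $h\in(0,1/(2C)]$ with the following property.

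(P) For every $c>0$ there exists $\kappa_0$ such that $s(L+\Delta)+Z_0$ passes at all $\kappa\ge\kappa_0$, whenever $L\in\mathcal C$, $\|\Delta\|_\infty\le h$ and $\|Z_0\|_\infty\le c$.

We modify $Z$ finitely many times, each time by a multiple of $b$ that depends on a parameter. In each case, (P) applies with $c$ independent of the parameter. It therefore remains to treat the compact set $\mathbb K\cap[1,\kappa_0]$.

On that set it suffices to check three things, uniformly in $\kappa$. The modified $G_\kappa$ must be stable, be bounded on the imaginary axis by a fixed multiple of $1/(1+|\omega|)$, and converge to the unmodified one at each $\omega\ne0$. Dominated convergence then shows that $\mathcal T_\kappa$ converges uniformly, so (a) is preserved.

*Step 1: zero frequency.* Note that $b(0)=\pm1$. Replace $Z$ by
$$Z_\eta:=Z-Z(0)\,b(0)\,b(s)\frac{\eta}{s+\eta},\qquad\eta\downarrow0,$$
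which vanishes at $s=0$. For $s\in\overline{\mathbb C}_+$ with $|s|\le\epsilon$, we have $\kappa M+Z_\eta=\kappa M+vZ(0)+O(\epsilon)$, uniformly in $\eta$. Here $v=s/(s+\eta)$ lies in the disc $|v-\frac12|\le\frac12$.

A non-zero point of this disc satisfies $\operatorname{Re}(1/v)\ge1$. By (b), $\kappa M+vZ(0)$ is thus invertible on the whole disc. By compactness, for a small fixed $\epsilon$, the inverse of $\kappa M+Z_\eta$ is uniformly bounded on $|s|\le\epsilon$. On $|s|\ge\epsilon$ we have $Z_\eta-Z=O(\eta/\epsilon)$. The three checks follow.

*Step 2: the slope.* Let $\varphi_\nu:=b(s)s/(s+\nu)$. Then $\|\varphi_\nu\|_\infty\le1$ and $1-\varphi_\nu=O(1/s)$. As $\nu\to\infty$, $\varphi_\nu\to0$ uniformly on bounded subsets of $\overline{\mathbb C}_+$.

Let $L$ be the current slope, and take $L'\in\mathcal C$ with $|L'-L|\le h$. Replace $Z$ by $Z+s\varphi_\nu(L'-L)$. This function has slope $L'$ and still vanishes at zero. Property (P) applies with $\Delta=\varphi_\nu(L'-L)$. The new inverse is
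$$G_\kappa\big(I+\varphi_\nu(L'-L)sG_\kappa\big)^{-1}.$$
For bounded $\kappa$ we have $sG_\kappa=L^{-1}+O(1/s)$ uniformly. Hence $\|\varphi_\nu(L'-L)sG_\kappa\|_\infty\le\frac12+o(1)$ as $\nu\to\infty$, and the three checks follow. Finitely many such moves along $\mathcal C$ make the slope equal to $I$.

*Step 3: roll-off.* Now $Z=sI-F$ with $F\in\mathcal{RH}_\infty$ and $F(0)=0$. Replace $F$ by $F(1-\varphi_\nu)^r$. The change is a multiple of $b$, is bounded independently of $\nu$, and tends to zero on bounded sets. Its product with the strictly proper $G_\kappa$ thus tends to zero in $\mathcal H_\infty$, and the three checks follow. For large $\nu$, the matrix $S:=I-(F/s)(1-\varphi_\nu)^r$ has all the stated properties. ■

We now prove the theorem. For the given plant, (2) states that $S$ is the sensitivity of an emulated controller if and only if
$$S\in\mathcal{RH}_\infty,\qquad S(1)=0,\qquad S(z)=1,\qquad S-1=O(s^{-2}).\tag{B.1}$$
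Put $Q:=\mu G$. By Lemma 1, the WNCS is MSS if and only if $\bar A$ is Hurwitz and $\|Q\|_2^2<\mu$. When $\bar A$ is Hurwitz, $S_1$ satisfies (B.1), and (5) gives
$$Q(1)=1,\qquad Q(z)=\frac{\mu}{\mu+z}.\tag{B.2}$$
In this appendix, Lemma 3 is applied with $r=2$ and with $b$ having its zeros at $1$ and $z$. If $Z(1)=0$ and $Z(z)=z$, the resulting $S$ satisfies (B.1).

**Co-design.** As $K$ ranges over the controllers that make $\bar A$ Hurwitz, $S_1$ ranges over the functions in (B.1) with $S_1-1=O(s^{-3})$. The corresponding functions $Q$ form an affine space, whose directions are $b\,sX/(s+\mu)$ with $X\in\mathcal{RH}_\infty$ and $X=O(s^{-3})$.

The functions $sX/(s+\mu)$ are dense among the real elements of $\mathcal H_2$. To see this, multiply any stable strictly proper function by $s/((s+\eta)(1+\eta s)^3)$ and let $\eta\downarrow0$. The infimum of $\|Q\|_2^2$ is therefore the minimum over $\mathcal H_2$ subject to (B.2).

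Write $Q=\frac{2}{s+1}+\frac{s-1}{s+1}\,q$ with $q\in\mathcal H_2$. The two terms are orthogonal, so $\|Q\|_2^2=2+\|q\|_2^2$. The second condition in (B.2) reads $q(z)=(\mu-2z/\delta)/(\mu+z)$, and the least value of $\|q\|_2^2$ is $2z\,q(z)^2$. A controller thus exists if and only if $J_{\rm co}(\mu)<\mu$.

The function $J_{\rm co}$ decreases on $(0,2z/\delta]$ to the value $2<2z/\delta$. This proves (i). For $\mu=c\,\delta^{-2/3}$ we have $J_{\rm co}(\mu)/\mu\to8/c^3$, which gives the first formula in (7).

**Emulation, lower bound.** Suppose that an emulated controller is MSS at $\mu$. Then $Q=\mu/(\mu+sS)$ has neither poles nor zeros in $\overline{\mathbb C}_+$. The same is true of $g:=(s+1)(s+z)Q$. Poisson's formula gives, for $x>0$,
$$\ln g(x)=\int_{\mathbb R}\frac{x}{\pi(x^2+\omega^2)}\ln|g(j\omega)|\,d\omega.$$
Taking $z$ times this identity at $x=1$, minus the identity at $x=z$, we get
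$$z\ln g(1)-\ln g(z)=\delta\int_{\mathbb R}w\ln|g|\,d\omega,\qquad w(\omega):=\frac{z(1+z)}{\pi(1+\omega^2)(z^2+\omega^2)}.$$
The function $w$ is a probability density, and $\int w|g|^2d\omega=2z(1+z)\|Q\|_2^2$. By (B.2), $g(1)=2(1+z)$ and $g(z)=g(1)/(1/z+1/\mu)$. Jensen's inequality now yields
$$\ln\big(2z(1+z)\|Q\|_2^2\big)\ge2\ln\big(2(1+z)\big)+\frac2\delta\ln\Big(\frac1z+\frac1\mu\Big).$$
This says that $\|Q\|_2^2\ge J_{\rm em}(\mu)$. The function $J_{\rm em}$ is decreasing and has a unique fixed point $\mu^*$, so $\mu>\mu^*$.

**Emulation, upper bound.** Since $z^2<2$, we have $J_{\rm em}(z/\delta)=2(1+z)/z<z/\delta$. Hence $\mu^*<z/\delta$. Take any $\mu\in(\mu^*,z/\delta)$, so that $\tau:=\delta^{-1}\ln(1/z+1/\mu)$ is positive. The function
$$Q_*(s):=\frac{2(1+z)\exp(\tau-\tau s)}{(s+1)(s+z)}$$
satisfies (B.2), and $\|Q_*\|_2^2=J_{\rm em}(\mu)<\mu$.

Define $Q_n$ by replacing $\exp(-\tau s)$ with $(1+\tau s/n^2)^{n+1}(1+\tau s/n)^{-n}$. For $n^2\ge\tau$, this factor is bounded by $|1+j\omega|$ on the imaginary axis. Dominated convergence gives $Q_n\to Q_*$ in $\mathcal H_2$. Each $Q_n$ has no pole or zero in $\overline{\mathbb C}_+$ and has relative degree one. Its high-frequency gain $\lim_{s\to\infty}sQ_n$ is positive and tends to zero as $n\to\infty$.

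Multiply $Q_n$ by $1+d_1/(s+1)+d_2/(s+1)^2$, with real $d_1,d_2$ chosen so that (B.2) holds exactly. These coefficients tend to zero. For large $n$, we thus obtain a stable $Q$ without zeros in $\overline{\mathbb C}_+$ that satisfies (B.2), $Q(0)>0$, $\|Q\|_2^2<\mu$ and $0<\lim sQ\le\mu$.

Let $Z:=\mu(1/Q-1)$. It passes at $\kappa=1$, has slope at least one, and satisfies $Z(0)/\mu>-1$, $Z(1)=0$ and $Z(z)=z$. Lemma 3 with $\mathbb K=\{1\}$ gives an emulated controller that is MSS at $\mu$. This proves (ii).

For $\mu=c/(\delta\ln(1/\delta))$, we have $\ln J_{\rm em}(\mu)=(2/c)\ln(1/\delta)+O(1)$ and $\ln\mu\sim\ln(1/\delta)$. This gives the second formula in (7).

**All higher rates, lower bound.** Suppose that an emulated controller makes $\bar A$ Hurwitz for every $\mu'\ge\mu$. By Lemma 1, $\mu+sS$ takes no value in $(-\infty,0]$ on the right half-plane. Its principal square root therefore has positive real part. Harnack's inequality between the points $1$ and $z$ gives $\sqrt{\mu+z}\le z\sqrt\mu$. This proves (iii).

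**All higher rates, upper bound.** Fix $\varepsilon\in(0,1)$ and let
$$V(s):=\frac{(s+\varepsilon)^2}{(1+\varepsilon)(1+\varepsilon s)}.$$
Then $V(1)=1$ and $V'(1)=(2-\varepsilon)/(1+\varepsilon)$. For small $\delta$, define
$$\mu:=\frac{z}{V(z)-1}\sim\frac{1+\varepsilon}{(2-\varepsilon)\delta},\qquad Z:=\mu(V-1).$$
We have $Z(1)=0$, $Z(z)=z$ and $Z(0)/\mu>-1$. The slope $\mu/(\varepsilon(1+\varepsilon))$ exceeds one for small $\delta$.

For $\kappa\ge1$,
$$\mu G_\kappa=\frac{1}{\kappa-1+V}=\frac{b_1s+b_0}{s^2+a_1s+a_0},$$
where $b_0=1+\varepsilon$, $b_1=\varepsilon b_0$, $a_0\ge\varepsilon^2$ and $a_1\ge\varepsilon\kappa$. This function is stable. Its squared $\mathcal H_2$ norm is $(b_1^2+b_0^2/a_0)/(2a_1)\le C_\varepsilon/\kappa$, where $C_\varepsilon$ depends only on $\varepsilon$. Hence
$$\mathcal T_\kappa=\kappa\mu\|G_\kappa\|_2^2\le C_\varepsilon/\mu<1$$
for all $\kappa\ge1$, once $\delta$ is small.

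Lemma 3 with $\mathbb K=[1,\infty)$ gives $\limsup_{\delta\to0}\delta\mu_{\rm all}\le(1+\varepsilon)/(2-\varepsilon)$. Letting $\varepsilon\downarrow0$ and using (iii) completes the proof of (7). ■

## Appendix C. Proof of Theorem 3

The implication (iii)$\Rightarrow$(i) is immediate.

**(i)$\Rightarrow$(ii).** Take $Y$ from Lemma 1, and write $R=R(Y)$ and $W=W(Y)$. Let $Q:=GM$, with impulse response $q$. Then $\langle QRQ^*\rangle=\mathcal T(Y)\prec Y$.

By (5), $(I-Q)P=s(sI+M)^{-1}S_1P$ is stable. The unstable part of $(I-Q)P$ is
$$\Big(C_{\rm u}-\int_0^\infty q(t)C_{\rm u}\exp(-A_{\rm u}t)\,dt\Big)(sI-A_{\rm u})^{-1}B_{\rm u}.$$
By controllability, the integral equals $C_{\rm u}$. The Gram matrix of $q(t)R^{1/2}$ and $\exp(-A_{\rm u}^\top t)C_{\rm u}^\top R^{-1/2}$ is therefore
$$\begin{bmatrix}\langle QRQ^*\rangle&C_{\rm u}\\C_{\rm u}^\top&W\end{bmatrix}\succeq0.$$
A Schur complement gives $C_{\rm u}W^{-1}C_{\rm u}^\top\preceq\langle QRQ^*\rangle\prec Y$.

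**(ii)$\Rightarrow$(iii) for a minimum-phase plant.** Take $Y$ from (ii), with the corresponding $R$ and $W$.

*Step 1: a function that passes at all rates.* Let $\hat C:=R^{-1/2}C_{\rm u}$ and $X:=W^{-1}$. By (8), $A_{\rm u}X+XA_{\rm u}^\top=X\hat C^\top\hat CX$. Consequently $A_0:=A_{\rm u}-X\hat C^\top\hat C=-XA_{\rm u}^\top X^{-1}$ is Hurwitz. Define
$$\Gamma:=I-\hat C(sI-A_0)^{-1}X\hat C^\top=\big(I+\hat C(sI-A_{\rm u})^{-1}X\hat C^\top\big)^{-1}.$$
The equation for $X$ shows that $\Gamma$ is unitary on the imaginary axis, so $|\Gamma|\le1$ on $\overline{\mathbb C}_+$. Also, $\Gamma\hat C(sI-A_{\rm u})^{-1}=\hat C(sI-A_0)^{-1}$, so $\Gamma R^{-1/2}P$ is stable.

For $\varepsilon>0$, let $\Gamma_\varepsilon:=\frac{s}{s+\varepsilon}\Gamma$. Then $|\Gamma_\varepsilon(s)|<1$ at every point of $\overline{\mathbb C}_+$. Hence
$$\hat Z:=(I-\Gamma_\varepsilon)^{-1}\Gamma_\varepsilon$$
has no pole there, and
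$$\hat Z+\hat Z^*+I=(I-\Gamma_\varepsilon)^{-1}(I-\Gamma_\varepsilon\Gamma_\varepsilon^*)(I-\Gamma_\varepsilon^*)^{-1}\succeq0.\tag{C.1}$$
At infinity, $\hat Z=sD^{-1}+O(1)$ with $D:=\varepsilon I+\hat CX\hat C^\top\succ0$. Choose $\varepsilon$ so small that
$$Y_0:=R^{1/2}DR^{1/2}=\varepsilon R+C_{\rm u}W^{-1}C_{\rm u}^\top\prec Y.$$

Let $Z:=MR^{1/2}\hat ZR^{-1/2}$. Then $Z(0)=0$, the product $ZP$ has no pole in $\overline{\mathbb C}_+$, and the slope of $Z$ is $MRY_0^{-1}$.

For $\kappa\ge1$, (C.1) shows that $H_\kappa:=(\kappa I+\hat Z)^{-1}$ is stable and that $H_\kappa+H_\kappa^*\succeq(2\kappa-1)H_\kappa H_\kappa^*$. Since $G_\kappa=R^{1/2}H_\kappa R^{-1/2}M^{-1}$ and $sH_\kappa\to D$, (1) gives
$$\mathcal T_\kappa(Y)=\kappa R^{1/2}\langle H_\kappa H_\kappa^*\rangle R^{1/2}\preceq\frac{\kappa}{2\kappa-1}Y_0\prec Y.\tag{C.2}$$
Thus $Z$ passes at every $\kappa\ge1$.

*Step 2: a path of good slopes.* Take any pair with $0\prec Y_0'\preceq Y'$. Put $R':=R(Y')$ and $D':=R'^{-1/2}Y_0'R'^{-1/2}$. Repeat the computation in (C.2) with $\hat Z=sD'^{-1}$, for which $H_1$ is stable and $H_1+H_1^*=2H_1H_1^*$ on the imaginary axis. We obtain $\mathcal T_1(Y')=Y_0'/2\prec Y'$. The matrix $MR'Y_0'^{-1}$ is therefore good.

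These pairs form a convex set that contains $(Y_0,Y)$ and $(I,I)$. Since $R(I)=M^{-1}$, the segment between these two pairs joins the slope of $Z$ to $I$ through good matrices.

*Step 3: the controller.* Apply Lemma 3 with $\mathbb K=[1,\infty)$, $b=b_{\rm u}$ and a large $r$. Since $ZP$ and $b_{\rm u}P$ have no pole in $\overline{\mathbb C}_+$, neither has $sSP$. As $S$ and $P$ are analytic at zero, $SP$ is stable.

Take any $U_0$ that satisfies (2). By Step 3 of Appendix A, we may multiply it by $(1-b_{\rm u}s/(s+1))^r$, so we can assume that $U_0=O(s^{-r})$. Let $S_0:=I+PU_0$, let $P^+$ be the right inverse of $P$, and put
$$U:=U_0+P^+(S-S_0).$$
For large $r$, $U$ is stable and strictly proper, and $I+PU=S$. The proper matrix $UP=U_0P+P^+(SP-S_0P)$ has no pole in $\overline{\mathbb C}_+$. Thus (2) holds, and the corresponding emulated controller is MSS at every rate $\kappa\lambda$ with $\kappa\ge1$. ■

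## Appendix D. Proof of Corollary 1

Let $C_i$ be the $i$-th row of $C_{\rm u}$. Let $\mathcal V_k$ be the unobservable subspace of $A_{\rm u}$ for the rows $C_1,\dots,C_k$, with $\mathcal V_0$ the whole space. The trace of $A_{\rm u}$ on $\mathcal V_k$ is $h_\ell-h_k$. With $c_0:=0$, summation by parts gives
$$\sum_ic_i\mu_i=\sum_{k=0}^{\ell-1}(c_{k+1}-c_k)\sum_{i>k}\mu_i,\qquad\mathcal P^*=2\sum_{k=0}^{\ell-1}(c_{k+1}-c_k)(h_\ell-h_k).\tag{D.1}$$

**Lower bound.** By (9), $\mathcal P\ge\sum_ic_i\mu_i$. In view of (D.1), it suffices to show that mean-square stability implies $\sum_{i>k}\mu_i\ge2(h_\ell-h_k)$. We may assume that $\mathcal V_k\ne\{0\}$.

Take $Y$, $R$ and $W$ from Theorem 3(ii). Let the columns of $T$ be a basis of $\mathcal V_k$, and put $\Xi:=C_{\rm u}T(T^\top WT)^{-1/2}$. The first $k$ rows of $\Xi$ vanish, and $\Xi\Xi^\top\preceq C_{\rm u}W^{-1}C_{\rm u}^\top\prec Y$. Restricting (8) to $\mathcal V_k$ gives $\operatorname{tr}(\Xi^\top R^{-1}\Xi)=2(h_\ell-h_k)$.

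Let $\Lambda:=\Xi^\top R^{-1}M^{-1}$. Then
$$\begin{aligned}2(h_\ell-h_k)&=2\operatorname{tr}(\Lambda M\Xi)-\operatorname{tr}\big(\Lambda(\Sigma\circ Y)\Lambda^\top\big)\\&\le\lambda\,\mathbb E\big\{2\operatorname{tr}(\Lambda\Theta\Xi)-\|\Lambda\Theta\Xi\|_{\rm F}^2\big\},\end{aligned}$$
where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Every square matrix $B$ satisfies $2\operatorname{tr}B-\|B\|_{\rm F}^2\le\operatorname{rank}B$, because $I-B$ acts as the identity on $\ker B$. The rank of $\Lambda\Theta\Xi$ is at most $\sum_{i>k}\theta_i$. The right-hand side is thus at most $\sum_{i>k}\mu_i$.

**Upper bound.** Use one link per node and $p_i=a\sigma_i^2/g_{ii}$. Then $\mathcal P=\sum_ic_i\mu_i$ and $\Sigma=M$. Any positive rates $\mu_i$ can be obtained by choosing $\lambda$ and the $\pi_n$.

Let $W_i$ solve $A_{\rm u}^\top W_i+W_iA_{\rm u}=C_i^\top C_i$. For $\varepsilon\in(0,1)$, put
$$W:=\sum_i\varepsilon^iW_i,\qquad m_i:=\varepsilon^iC_iW^{-1}C_i^\top.$$
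Suppose that $\mu_i>m_i$ for all $i$, and let $Y:=C_{\rm u}W^{-1}C_{\rm u}^\top+\operatorname{diag}\{\varepsilon^{-i}(\mu_i-m_i)\}$. Then $R(Y)^{-1}=\operatorname{diag}\{\varepsilon^i\}$ and $W(Y)=W$, so Theorem 3(ii) holds. Theorem 3(iii) therefore holds with $\mathcal P$ arbitrarily close to $\sum_ic_im_i$.

It remains to estimate the $m_i$. Taking traces in the Lyapunov equation for $W$ gives $\sum_im_i=2h_\ell$. Fix $k$ with $h_k>0$, and choose coordinates whose first block spans $\mathcal V_k$. For $i\le k$ we have $C_i=[0\ \ C_i']$ and $W_i=\operatorname{diag}\{0,W_i'\}$, where the $W_i'$ are the Gramians of the observable part.

Let $W':=\sum_{i\le k}\varepsilon^iW_i'$. By observability, $W'$ is bounded below by a positive multiple of $\varepsilon^kI$. The lower right block of $W$ is $W'+O(\varepsilon^{k+1})\preceq(1+O(\varepsilon))W'$. The lower right block of $W^{-1}$ dominates the inverse of this block, so
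$$\sum_{i\le k}m_i\ge\frac{1}{1+O(\varepsilon)}\sum_{i\le k}\varepsilon^iC_i'W'^{-1}C_i'^\top=2h_k-O(\varepsilon).$$
Hence $\sum_{i>k}m_i\le2(h_\ell-h_k)+O(\varepsilon)$, and this is also true when $h_k=0$. By (D.1), $\sum_ic_im_i\le\mathcal P^*+O(\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ■
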